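# Characterizing Mean Lyapunov Exponents of Real Matrices Through Column Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Dedieu and Shub proved that, for a unitarily invariant law on $GL_n(\mathbb C)$, the expected sum of the $k$ largest eigenvalue log-moduli of one matrix is at least the sum of the top $k$ Lyapunov exponents. The real analogue was known for $n=2$, and for larger $n$ only with a dimension-dependent loss. We prove it without loss for all $n$ and $k$, and we find all cases of equality. The proof rests on an exact description of the eigenvalue moduli of a randomly rotated real matrix: they are produced by annihilating Brownian bridges that end at the logarithms of its Gram–Schmidt distances. The same description gives the expected number of real eigenvalues for arbitrary singular values.

## 1 Introduction

Lyapunov exponents of random matrix products are often easier to bound from below than the growth rates of a single matrix or map. Burns, Pugh, Shub and Wilkinson [3] proposed to exploit this: in a sufficiently symmetric family, the *random* exponents should bound the *mean* of the individual exponents from below.

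Dedieu and Shub [5] proved this for unitarily invariant families of complex matrices. The real case, which is the one relevant to smooth dynamics, was raised in [3, 5]. For the top exponent, it asks whether every invertible real matrix $A$ satisfies

$$\int_{SO(n)}\log\rho(AO)\,dO\ \ge\ \int_{S^{n-1}}\log\|Ax\|\,dx, \tag{1}$$

where $\rho$ is the spectral radius and both measures have mass one. The complex proof selects a complete invariant flag at random. A real matrix usually has no such flag.

**Contributions.**

1. We give the exact joint law of the real eigenvalues and of the moduli of the non-real eigenvalues of $AO$, for every $A$ (Theorem 4.1).
2. We prove (1) and its analogue for every partial sum of exponents, and we determine when equality holds (Theorem 4.2).
3. We compute the expected number of real eigenvalues, which separates polynomial from exponential decay of the singular values (Theorem 4.3).

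**A related method.** Cheng, Lucchi, Kratsios and Belius [4] control the smallest singular value of a Gaussian matrix with exponentially scaled rows. They use an exact identity to trade this spectral quantity for distances from one vector to the span of others, and then estimate the distances one at a time. Inequality (1) concerns the same kind of matrix, and its right side is already an expected log-distance. The identity used in [4] sees only singular values, whereas ours sees eigenvalues. Their estimate of the distances is adapted in Lemma A.6.

**Organization of the Paper.**

1. Section 2 reviews earlier results, and Section 3 gives the definitions.
2. Section 4 states the theorems with the ideas of their proofs.
3. Section 5 checks them against known values, and Section 6 discusses their scope.
4. Appendix A contains the proofs, and Appendix B the standard tools.

## 2 Previous Work

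### 2.1 Mean and Random Exponents

For $SL_2(\mathbb R)$, inequality (1) follows from Herman's subharmonicity argument [9], and Avila and Bochi [2] showed that it is an equality. For $n\ge3$ and determinant one, Rivin [16] proved a version with a positive constant depending on $n$.

The strongest general result we know of is due to Armentano, Chinta, Sahi and Shub [1]. Their theorem concerns real invariant subspaces and $O(n)$-invariant laws. In the notation of Section 3, it yields
$$\mathbb E\,L_k^+\ge\binom nk^{-1}(\gamma_1+\dots+\gamma_k)^+ .$$
Reddy [15] compares eigenvalues and Lyapunov exponents for long products, whereas (1) concerns a single factor.

### 2.2 Eigenvalues of Isotropic Matrices

For complex bi-invariant ensembles, the set of eigenvalue moduli has the same law as the set of Gram–Schmidt distances. This is Kostlan's theorem [12] in the Gaussian case, and it follows from [5] in general. Kieburg and Kösters [11] relate the full eigenvalue and singular value densities of such ensembles.

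For real Gaussian matrices, the eigenvalue density was found in [6, 13] and the expected number of real eigenvalues in [7]. We use the real Schur change of variables of [6].

### 2.3 Annihilating Particles

Tribe and Zaboronski [19] found that annihilating Brownian motions at a fixed time have the law of the real eigenvalues of a Gaussian matrix in the large-$n$ bulk limit. Our correspondence holds at finite $n$, allows any singular values, and includes the moduli of the non-real eigenvalues.

Lemma A.4 is a path-switching argument of the type introduced by Karlin and McGregor [10] and Stembridge [18]. The device of letting annihilated particles continue as "ghosts" appears in work of Śniady [17]. We prove the version that we need.

### 2.4 Comparison to Other Results

| | [5] | [2, 9] | [16] | [1] | **This paper** |
|---|---|---|---|---|---|
| Field | $\mathbb C$ | $\mathbb R$ | $\mathbb R$ | $\mathbb R$ | $\mathbb R$ |
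| Dimension $n$ | all | $2$ | $\ge3$ | all | all |
| Index $k$ | all | $1$ | $1$ | all | all |
| Constant | $1$ | $1$ | $c_n>0$ | $\binom nk^{-1}$ | $1$ |

## 3 Setting

Let $n\ge2$, and let $A\in GL_n(\mathbb R)$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. Call $A$ *conformal* if $\sigma_1=\sigma_n$. Unless stated otherwise, $O$ is Haar distributed on $O(n)$.

For an invertible real matrix $M$ with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$, put
$$L_k(M)=\sum_{i\le k}\log|\lambda_i| .$$
The *radial spectrum* $\mathcal R(M)$ consists of two multisets: the real eigenvalues, and the moduli of the non-real conjugate pairs.

Let $d_j$ be the distance from the $j$-th column of $AO$ to the span of the preceding columns. Then $\sigma_n\le d_j\le\sigma_1$. Set
$$x_j=\log d_j,\qquad r_j=r_j(A)=\mathbb E\,x_j .$$
The product $d_1\cdots d_k$ is the factor by which $A$ expands volume on a uniformly random $k$-plane. In particular, $r_1$ is the right side of (1).

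**Assumption 3.1 (Isotropy).** The probability measure $\mu$ on $GL_n(\mathbb R)$ is invariant under left multiplication by $SO(n)$, and $\log^+\|M^{\pm1}\|$ is $\mu$-integrable.

Under this assumption, $\gamma_1\ge\dots\ge\gamma_n$ denote the Lyapunov exponents of a product of independent matrices with law $\mu$.

**Definition 3.2 (Particle system).** Take uniform signs $\varepsilon_1,\dots,\varepsilon_n$ and standard Brownian bridges $b_1,\dots,b_n$ on $[0,1]$, independent of each other and of $d$. Particle $j$ follows the path
$$X_j(t)=\varepsilon_j\exp\big((1-t)(n-j)+t\,x_j+b_j(t)\big),$$
which ends at $\varepsilon_jd_j$. All particles start alive. When two live particles meet at a time $t<1$, they become a *ghost pair*. Ghosts keep following their paths but no longer interact.

The *outcome* $\mathcal X$ consists of two multisets: the endpoints $\varepsilon_jd_j$ of the survivors, and the numbers $\sqrt{d_id_j}$ for the ghost pairs $\{i,j\}$. We also set
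$$\ell_j=\begin{cases}x_j&\text{if $j$ survives},\\ (x_i+x_j)/2&\text{if $\{i,j\}$ is a ghost pair}.\end{cases}$$

Particles of opposite signs never meet. Almost surely no two distinct pairs meet at the same time $t<1$, since Brownian motion avoids subspaces of codimension two. The system is therefore well defined.

## 4 Main Result

We first identify the radial spectrum with the outcome of the particle system. The inequality and the count of real eigenvalues both follow from this.

### 4.1 Eigenvalues from Distances

**Theorem 4.1 (Law of the Radial Spectrum).** For every $A\in GL_n(\mathbb R)$:

1. $\mathcal R(AO)$ and $\mathcal X$ have the same law;
2. $\mathbb E[\ell_j\mid\varepsilon]=r_j(A)$ for every $j$.

*Proof Idea.* The real Schur decomposition writes the eigenvalue density as a Vandermonde determinant times an integral over triangular matrices. A $2\times2$ identity replaces each conjugate pair by two distances. Path switching gives the same formula for the particles. Part 2 holds because the two members of a ghost pair are exchangeable after they meet. See Sections A.1–A.4. □

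### 4.2 The Real Dedieu–Shub Inequality

**Theorem 4.2 (Mean Exponents Dominate Random Exponents).** For every $A\in GL_n(\mathbb R)$ and $1\le k\le n$,
$$\int_{SO(n)}L_k(AO)\,dO\ \ge\ r_1(A)+\dots+r_k(A). \tag{2}$$
For $k<n$, equality holds if and only if $A$ is conformal, or $n=2$ and $\det A>0$. Consequently, under Assumption 3.1,
$$\int L_k(M)\,d\mu(M)\ \ge\ \gamma_1+\dots+\gamma_k .$$

*Proof Idea.* By Theorem 4.1, the numbers $\ell_1,\dots,\ell_n$ are the eigenvalue log-moduli listed in a random order, and $\ell_j$ has mean $r_j$. The $k$ largest entries of a list sum to at least its first $k$ entries. See Section A.5. □

Assumption 3.1 includes all integrable $O(n)$-invariant laws, so the theorem covers both versions of the question.

### 4.3 Polynomial versus Exponential Decay

**Theorem 4.3 (Real Eigenvalues and Near Equality).** The number $N_{\mathbb R}$ of real eigenvalues of $AO$ satisfies
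$$\mathbb E N_{\mathbb R}=1+\sum_{j=1}^{n-1}\mathbb E\,\frac{|d_j-d_{j+1}|}{d_j+d_{j+1}}\ \le\ 1+\sqrt{\frac n2\log\frac{\sigma_1}{\sigma_n}} . \tag{3}$$
Moreover, for fixed $a>0$:

1. if $\sigma_j=\Theta(j^{-a})$, then $\mathbb EN_{\mathbb R}=O(\sqrt n)$;
2. if $\sigma_j=\Theta(e^{-aj})$, then $\mathbb EN_{\mathbb R}=\Theta(n)$, and the two sides of (2) differ by $O(1)$, uniformly in $n$ and $k$.

The constants depend only on $a$ and on the constants in the decay hypothesis.

*Proof Idea.* After averaging over the signs, only neighbouring particles contribute to the expected number of ghost pairs. For exponential decay, the argument of [4] locates every $x_j$ up to an error that does not grow with $n$. See Section A.6. □

## 5 Examples

The following checks are exact calculations.

### 5.1 Dimension Two

If $n=2$ and the determinant is positive, the two particles have the same sign. They either keep their order or become a ghost pair, so $\ell_1\ge\ell_2$ always. Theorem 4.1 gives
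$$\int_{SO(2)}\log\rho(AO)\,dO=r_1=\log\frac{\sigma_1+\sigma_2}2,$$
which is the formula of [2].

### 5.2 Gaussian Matrices

For a standard Gaussian matrix, the $d_j^2$ are independent $\chi^2_{n-j+1}$ variables. Formula (3), in its equivalent form (13), becomes
$$\mathbb EN_{\mathbb R}=n-2\sum_{m<n}\mathbb P(\chi^2_{m+1}<\chi^2_m).$$
The first three probabilities are $1-2^{-1/2}$, $2^{-3/2}$ and $1-7\cdot2^{-7/2}$. For $n=2,3,4$ we obtain $\sqrt2$, $1+\sqrt2/2$ and $11\sqrt2/8$, in agreement with [7].

## 6 Discussion

### 6.1 Real versus Complex Matrices

In the complex case, the eigenvalue log-moduli are a rearrangement of the $x_j$ in law, and sorting can only increase a partial sum. In the real case, some pairs of the $x_j$ are also averaged, which can decrease the sorted sums. The particle system shows why this does no harm: the averaged pairs are exchangeable, so averaging leaves the mean at each position unchanged.

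### 6.2 Limitations

Theorem 4.1 is an identity in law. It does not compute the eigenvalues of one matrix from its own distances, and it does not describe the arguments of the non-real eigenvalues. For polynomial decay, Theorem 4.3 gives only an upper bound. The questions in [3] about nonlinear maps are not addressed.

### 6.3 Future Research

1. Does (3) yield precise asymptotics when the singular values have a limiting distribution?
2. Is the difference between the two sides of (2) bounded by an absolute constant for every $A$?
3. Is there a similar particle description for other real reductive groups?

---

# Appendix

## A Proof

In Sections A.1–A.3 we replace $AO$ by a random matrix $M$ with a continuous density $f$. We assume that $f$ has compact support in $GL_n(\mathbb R)$ and is *bi-invariant*: $f(QMQ')=f(M)$ for all $Q,Q'\in O(n)$. The distances and the particles are defined from $M$. Section A.4 returns to a fixed $A$.

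### A.1 The Law of the Distances

Let $\mathbf n$ be a list of block sizes, each equal to 1 or 2, with sum $n$. With the constant $c_{\mathbf n}$ of Lemma B.1, define
$$H_{\mathbf n}(T_1,T_2,\dots)=c_{\mathbf n}\int f\big(\operatorname{diag}(T_1,T_2,\dots)+U\big)\,dU,$$
where $U$ ranges over the strictly block upper triangular matrices. Write $h=H_{(1,\dots,1)}$, a function on $\mathbb R^n$.

Multiplication on either side by a block diagonal orthogonal matrix preserves $f$ and $dU$. Hence $H_{\mathbf n}$ is bi-invariant in each block separately. For a function $\phi$ on $2\times2$ matrices, put
$$\widehat\phi(u,v)=\pi\int_{\mathbb R}\phi\begin{pmatrix}u&s\\0&v\end{pmatrix}ds .$$
By the relation between the constants in Lemma B.1,
$$\text{applying }\phi\mapsto\widehat\phi\text{ to every $2\times2$ block of }H_{\mathbf n}\text{ gives }h. \tag{4}$$

The symmetry in the next lemma is a special case of the symmetry of Harish-Chandra's Abel transform [8].

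**Lemma A.1.** The function $h$ is symmetric and is even in each variable. The vector $\xi=(\varepsilon_jd_j)_{j\le n}$ has density $h(\xi)\prod_j|\xi_j|^{n-j}$.

*Proof.* Evenness is bi-invariance in the $1\times1$ blocks. The singular values of $\left(\begin{smallmatrix}u&s\\0&v\end{smallmatrix}\right)$ are determined by $|uv|$ and $u^2+v^2+s^2$. Thus $\widehat\phi$ is symmetric whenever $\phi$ is bi-invariant. By (4) with a single block of size 2, $h$ is invariant under adjacent transpositions.

The column distances of $QT$, with $Q$ orthogonal and $T$ upper triangular, are the $|T_{jj}|$. The density therefore follows from (B1) and the evenness of $h$. □

In particular,
$$\text{the measure }\ \prod_jd_j^{-(n-j)}\cdot\operatorname{Law}(d)\ \text{ is invariant under permutations.} \tag{5}$$

### A.2 The Law of the Radial Spectrum

For a $2\times2$ matrix $T$ with eigenvalues $z,z'$ and an integer $l\ge1$, let
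$$\chi_l(T)=\frac{z^l-z'^{\,l}}{z-z'} .$$
This is a polynomial in $T$. Let $\mathcal E$ be the set of real $2\times2$ matrices with non-real eigenvalues.

**Lemma A.2 (One conjugate pair).** Let $\phi$ be continuous, compactly supported and bi-invariant. Let $g$ be measurable and bounded on bounded sets. Then
$$\int_{\mathcal E}\phi(T)\,g(\det T)\,\chi_l(T)\,dT=4\cdot\mathbf 1_{\{l\text{ odd}\}}\int_{u>v>0}\widehat\phi(u,v)\,g(uv)\,v^l\,du\,dv .$$

*Proof.* For even $l$, the substitution $T\mapsto-T$ shows that the left side vanishes.

Let $l$ be odd. The number $\chi_l(T)$ is the trace of $P\mapsto P\circ T$ on homogeneous polynomials of degree $l-1$ in two variables. The average of the operators $P\mapsto P\circ(QT)$ over $Q\in SO(2)$ is the rank-one operator
$$P\mapsto\Big(\int_{S^1}P\Big)\,\|T\,\cdot\,\|^{l-1},$$
where $S^1$ has mass one. Taking traces gives
$$\int_{SO(2)}\chi_l(QT)\,dQ=\int_{S^1}\|Tw\|^{l-1}dw .$$

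By the left and right invariance of $\phi$, and then by (B1),
$$\begin{aligned}\int_{\det T>0}\phi\,g(\det T)\,\chi_l\,dT&=\frac12\int\phi(T)\,g(|\det T|)\,\|Te_1\|^{l-1}dT\\&=\frac12\int_{\mathbb R^2}\widehat\phi(u,v)\,g(|uv|)\,|u|^l\,du\,dv\\&=2\int_{u>v>0}\widehat\phi(u,v)\,g(uv)\,(u^l+v^l)\,du\,dv .\end{aligned}$$

We now compute the contribution of matrices with positive determinant and real eigenvalues. Apply (B2), selecting the eigenline whose eigenvalue has the larger modulus. The eigenvalues are $(u,v)$ or $(-u,-v)$ with $u>v>0$, and the Jacobian is $u-v$. This contribution is therefore
$$2\int_{u>v>0}\widehat\phi(u,v)\,g(uv)\,(u^l-v^l)\,du\,dv .$$
Subtracting it proves the lemma. □

In the exterior algebra of $\mathbb C^n$, define
$$\psi(y)=\sum_{j}y^{n-j}e_j,\qquad\omega(u,v)=4\sum_{\substack{i<j\\ j-i\text{ odd}}}v^{n-i}u^{n-j}\,e_i\wedge e_j .$$
For $p+2m=n$, define the polynomial $W(y,u,v)$ by
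$$\psi(y_1)\wedge\dots\wedge\psi(y_p)\wedge\omega(u_1,v_1)\wedge\dots\wedge\omega(u_m,v_m)=W\,e_1\wedge\dots\wedge e_n .$$
Let $F$ be a bounded measurable function of a radial spectrum that vanishes unless there are exactly $m$ pairs. Put
$$I(F)=\frac1{m!}\int F\big(y;\sqrt{u_1v_1},\dots,\sqrt{u_mv_m}\big)\,h(y,u_1,v_1,\dots,u_m,v_m)\,W\,dy\,du\,dv, \tag{6}$$
where the domain is $y_1>\dots>y_p$ and $u_b>v_b>0$ for all $b$.

**Proposition A.3.** $\mathbb E\,F(\mathcal R(M))=I(F)$.

*Proof.* Use (B2) with $p$ blocks of size 1 followed by $m$ blocks of size 2. Count only the invariant flags whose scalar blocks satisfy $y_1>\dots>y_p$ and whose other blocks $T_1,\dots,T_m$ lie in $\mathcal E$. A matrix with simple spectrum has $m!$ such flags if it has $m$ conjugate pairs, and none otherwise. Hence
$$\mathbb EF(\mathcal R(M))=\frac1{m!}\int_{y_1>\dots>y_p}\int_{\mathcal E^m}F\big(y;(\sqrt{\det T_b})_b\big)\,J\,H_{\mathbf n}(y,T_1,\dots,T_m)\,dT\,dy .$$

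Let $z_b,\bar z_b$ be the eigenvalues of $T_b$. The absolute values in $J$ can be dropped: the real eigenvalues are in decreasing order, and all other factors occur in conjugate pairs. The Vandermonde formula then gives
$$J\,e_1\wedge\dots\wedge e_n=\psi(y_1)\wedge\dots\wedge\psi(y_p)\wedge\bigwedge_{b=1}^m\frac{\psi(z_b)\wedge\psi(\bar z_b)}{z_b-\bar z_b}.$$
Moreover,
$$\frac{\psi(z_b)\wedge\psi(\bar z_b)}{z_b-\bar z_b}=\sum_{i<j}(\det T_b)^{n-j}\,\chi_{j-i}(T_b)\,e_i\wedge e_j .$$

Expand the wedge product and apply Lemma A.2 to one block at a time. The coefficient $(\det T_b)^{n-j}\chi_{j-i}(T_b)$ is replaced by
$$4\cdot\mathbf 1_{\{j-i\text{ odd}\}}\,(u_bv_b)^{n-j}v_b^{\,j-i},$$
which is the corresponding coefficient of $\omega(u_b,v_b)$. By (4), $H_{\mathbf n}$ is replaced by $h$. This gives (6). □

### A.3 The Law of the Outcome

We first consider *free* particles $X_j(t)=X_j(0)e^{B_j(t)}$ on a time interval $[0,t_*]$. Here the $B_j$ are independent standard Brownian motions, and the starting points are distinct and nonzero. The annihilation rule is unchanged.

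A *pattern* $\Pi$ is a partition of the labels into an ordered list $a_1,\dots,a_p$ and an unordered set of pairs $\{i_b,j_b\}$. It is *feasible* if $X_{a_1}(t_*)>\dots>X_{a_p}(t_*)$ and the two paths of each pair meet. Feasibility ignores whether the particles are alive when they meet.

Write $\Pi$ as the word $w=a_1\dots a_p\,i_1j_1\dots i_mj_m$, and define
$$S(\Pi)=\operatorname{sgn}\Big[\prod_{\alpha<\beta}\big(X_{w_\alpha}(0)-X_{w_\beta}(0)\big)\prod_b\big(X_{i_b}(0)-X_{j_b}(0)\big)\Big].$$
This sign does not depend on the order of the pairs or on the order within a pair. Let $\nu_{ij}$ be the number of starting points strictly between $X_i(0)$ and $X_j(0)$. If $\{i,j\}$ is a pair of $\Pi$, then
$$S(\Pi)=(-1)^{\nu_{ij}}\,S(\Pi\setminus\{i,j\}). \tag{7}$$

Let $\Phi$ be a bounded measurable function of a list of points and an unordered collection of unordered pairs of points. Write $\Phi_\Pi$ for its value on the endpoints arranged according to $\Pi$. Let $\Pi_*$ be the pattern formed by the actual survivors, in decreasing order, and the actual ghost pairs.

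**Lemma A.4 (Annihilation formula).** For free particles,
$$\mathbb E\,\Phi_{\Pi_*}=\sum_\Pi S(\Pi)\,\mathbb E\big[\Phi_\Pi\mathbf 1_{\{\Pi\text{ feasible}\}}\big].$$

*Proof.* We use induction on $n$, for all starting points, horizons and functions $\Phi$. The cases $n\le1$ are trivial. Let $\tau$ be the first meeting time of any two paths. On the event that no meeting occurs, $\Pi_*$ is the only feasible pattern, and its sign is $+1$.

Now restrict to the event that the first meeting occurs before $t_*$ and is between $i$ and $j$. Their starting points must be adjacent, so $\nu_{ij}=0$. Exchange their paths after $\tau$. This preserves the event and, by Lemma B.3, the law.

Suppose that $\{i,j\}$ is not a pair of $\Pi$. Let $\Pi'$ be obtained by exchanging the labels $i$ and $j$. All meetings required by $\Pi$ occur after $\tau$. Hence $\Pi$ is feasible for the original paths exactly when $\Pi'$ is feasible for the exchanged paths, and the two values of $\Phi$ agree. In the definition of $S$, the exchange of labels reverses the sign of the first product. It preserves the sign of the second, because $\nu_{ij}=0$. So $S(\Pi')=-S(\Pi)$, and these terms cancel.

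The remaining patterns contain the pair $\{i,j\}$. By (7), deleting this pair does not change their signs. Condition on all paths up to $\tau$ and on the futures of $i$ and $j$. The other $n-2$ particles are free after $\tau$, and at time $\tau$ they are still in their original order. The induction hypothesis for these particles completes the proof. □

We return to Definition 3.2. Let $\mathbb P_0$ be the law of the signs together with free particles started at $\varepsilon_je^{n-j}$, with $t_*=1$. Under $\mathbb P_0$, the vector $x=(\log|X_j(1)|)_j$ has density proportional to
$$e^{-\|x\|^2/2}\,e^{\sum_j(n-j)x_j}.$$
By Lemma A.1, its density under the true law $\mathbb P$ is proportional to
$$h(e^{x_1},\dots,e^{x_n})\,e^{\sum_jx_j}\,e^{\sum_j(n-j)x_j}.$$
Given $\varepsilon$ and $x$, the paths are the same bridges under both laws. Therefore
$$d\mathbb P=G(x)\,d\mathbb P_0,\qquad\text{with $G$ bounded and symmetric.} \tag{8}$$
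This is the reason for the choice of starting points.

**Proposition A.5.** $\mathbb E\,F(\mathcal X)=I(F)$, and $\mathbb E[\ell_j\mid\varepsilon]=\mathbb E\,x_j$.

*Proof.* Condition on $\varepsilon$ and apply Lemma A.4 with $\Phi=FG$. This is allowed because $G$ is symmetric.

Write each pair with $i_b<j_b$. For a fixed pattern, exchanging the two paths of one pair after their first meeting preserves $\mathbb P_0$ and $\Phi_\Pi$. It also reverses their final order. So the indicator that these paths meet can be replaced by
$$2\cdot\mathbf 1\{\varepsilon_{i_b}=\varepsilon_{j_b},\ d_{i_b}<d_{j_b}\}. \tag{9}$$

For $i<j$, the difference $X_i(0)-X_j(0)$ has sign $\varepsilon_i$. Hence
$$S(\Pi)=\operatorname{sgn}(w)\prod_j\varepsilon_j^{\,n-j}\prod_b\varepsilon_{i_b},$$
where $\operatorname{sgn}(w)$ is the sign of the word as a permutation.

Now average over $\varepsilon$ and integrate over the endpoints $\xi$ using Lemma A.1. The factor $\prod_j\varepsilon_j^{n-j}$ turns their density into $h(\xi)\prod_j\xi_j^{n-j}$. A listed label $a$ ending at $y$ contributes $y^{n-a}$, which is a coefficient of $\psi(y)$. By (9), a pair $i<j$ ends at $(\xi_i,\xi_j)=(\eta v,\eta u)$ with $u>v>0$ and $\eta=\pm1$. It contributes
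$$2\sum_{\eta=\pm1}\eta\,(\eta v)^{n-i}(\eta u)^{n-j}=4\cdot\mathbf 1_{\{j-i\text{ odd}\}}\,v^{n-i}u^{n-j},$$
which is a coefficient of $\omega(u,v)$.

Since $h$ is even and symmetric, it takes the same value in every term. Each pattern corresponds to $m!$ words with $i_b<j_b$. The sum of these contributions over all words, with weights $\operatorname{sgn}(w)$, is the expansion of $W$. This gives (6).

For the second claim, fix $i\ne j$. The time at which $i$ and $j$ become a ghost pair is a stopping time, taken to be infinite if this never happens. Exchanging their paths after it preserves $\mathbb P(\,\cdot\mid\varepsilon)$, by (8) and Lemma B.3. The exchange changes no ghost pair, and it swaps $x_i$ and $x_j$. Thus
$$\mathbb E\big[(x_i-x_j)\mathbf 1_{\{\{i,j\}\text{ is a ghost pair}\}}\mid\varepsilon\big]=0 .$$
Summing over $i$ gives $\mathbb E[\ell_j-x_j\mid\varepsilon]=0$. Finally, $x_j$ is independent of $\varepsilon$. □

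### A.4 Proof of Theorem 4.1

The laws of $\mathcal R(AO)$ and of $d$ depend only on the singular values of $A$. We may therefore take $A=\operatorname{diag}(\sigma_j)$.

The matrix $AO$ almost surely has simple spectrum. Indeed, its discriminant is analytic in $O$, and each component of $O(n)$ contains a signed cyclic permutation matrix. For such a matrix, the characteristic polynomial of $AO$ is $z^n\pm\det A$.

**Non-conformal $A$.** The $d_j$ are almost surely distinct. Indeed, $d_i^2-d_j^2$ is analytic in $O$ and is nonzero at a suitable signed permutation matrix in each component.

Let $A_\delta=A+\delta Y$, where the random matrix $Y$ has a continuous, compactly supported density. Let $Q$ be another Haar matrix, with $Y,Q,O$ independent. For small $\delta$, the matrix $QA_\delta O$ satisfies the assumptions of Sections A.1–A.3. Its distances are those of $A_\delta O$, and its radial spectrum has the law of $\mathcal R(A_\delta O)$.

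Let $\delta\to0$. The distances converge almost surely and stay in a compact subset of $(0,\infty)^n$. The radial spectrum converges too, because it is continuous at matrices with simple spectrum.

Given $(\varepsilon,d)$, the law of the set of ghost pairs is continuous in $d$ at every point with distinct coordinates. To see this, fix such a point. The probability of any meeting during $[1-\theta,1]$ tends to zero with $\theta$, uniformly in a neighbourhood of the point. On $[0,1-\theta]$, the law of a Brownian bridge is continuous in total variation as a function of its endpoint.

The joint law of the signs, distances and ghost pairs therefore converges. Propositions A.3 and A.5 pass to the limit, which proves both parts. Property (5) also passes to the limit.

**Conformal $A=\sigma I$.** Here $\ell_j=x_j=\log\sigma$, so part 2 is immediate. Any two paths of the same sign almost surely meet before time 1. So there is exactly one survivor at $-\sigma$ if the number of negative signs is odd, which has probability $1/2$, and none otherwise. The parity of $n$ then determines whether there is a survivor at $\sigma$.

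The same description holds for $\sigma O$. It has simple spectrum, and $-\sigma$ is an eigenvalue exactly when $\det O=-1$. This proves part 1. □

### A.5 Proof of Theorem 4.2

The sign of a determinant is the product of the signs of the real eigenvalues. The members of a ghost pair have equal signs, so the product of the signs of the survivors is $\prod_j\varepsilon_j$. By Theorem 4.1, conditioning on $O\in SO(n)$ therefore corresponds to conditioning on
$$\mathcal C=\Big\{\prod_j\varepsilon_j=\operatorname{sgn}\det A\Big\}.$$
Using both parts of that theorem,
$$\int_{SO(n)}L_k(AO)\,dO=\mathbb E\Big[\max_{|K|=k}\sum_{j\in K}\ell_j\ \Big|\ \mathcal C\Big]\ \ge\ \sum_{j\le k}\mathbb E[\ell_j\mid\mathcal C]=\sum_{j\le k}r_j . \tag{10}$$

Equality is clear for conformal $A$. If $n=2$ and $\det A>0$, the two particles have the same sign on $\mathcal C$. Then $\ell_1\ge\ell_2$, and equality holds again.

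In all other cases with $k<n$, the event $\mathcal C$ allows $\varepsilon_k\ne\varepsilon_{k+1}$. The $d_j$ are almost surely distinct, so by (5) each of their orderings has positive probability. Consider the ordering obtained from the decreasing one by exchanging positions $k$ and $k+1$. Particles of equal sign then end in their starting order, and with positive probability none of them meet. On that event $\ell_k=x_k<x_{k+1}=\ell_{k+1}$, so (10) is strict.

Finally, let $M$ have law $\mu$, and let $O$ be independent and Haar distributed on $SO(n)$. Then $OM$ has law $\mu$ and has the same eigenvalues as $MO$. Integrate (2) over $A=M$ and apply Lemma B.2. □

### A.6 Proof of Theorem 4.3

We begin with the estimate adapted from [4]. Below, $C$ depends only on the decay hypothesis.

**Lemma A.6 (Distances under exponential decay).** If $\sigma_j=\Theta(e^{-aj})$, then
$$x_k=-ak+\frac12\log\frac{k}{n-k+1}+\zeta_k,\qquad\|\zeta_k\|_{L^4}\le C. \tag{11}$$

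*Proof.* Take $A$ diagonal. Realize $O$ through the QR decomposition $\Psi=OR$ of a standard Gaussian matrix, so that $R_{kk}^2\sim\chi^2_{n-k+1}$. The $k$-th column distance of $A\Psi$ is $d_kR_{kk}$.

Let $\Psi_k$ be the leading $k\times k$ block of $\Psi$, and let $g_j\in\mathbb R^k$ consist of the first $k$ entries of row $j$. For $i\le k$, let $N_i$ be a unit normal to the rows of $\Psi_k$ other than $g_i$. By Lemma B.4, the first $k$ columns of $A\Psi$ form the matrix
$$\begin{pmatrix}I\\Z\end{pmatrix}\operatorname{diag}(\sigma_1,\dots,\sigma_k)\,\Psi_k,\qquad Z_{ji}=\frac{\sigma_j}{\sigma_i}\,\frac{\langle g_j,N_i\rangle}{\langle g_i,N_i\rangle}\quad(i\le k<j).$$
Taking volumes gives
$$\sum_{i\le k}\log(d_iR_{ii})=\sum_{i\le k}\log\sigma_i+\log|\det\Psi_k|+\frac12\log\det(I+Z^\top Z). \tag{12}$$

The vector $N_i$ is independent of $(g_i,g_j)$, so each ratio of inner products is a standard Cauchy variable. Such a variable has a finite moment of order $1/2$. Hadamard's inequality gives
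$$0\le\log\det(I+Z^\top Z)\le\sum_{i,j}\log(1+Z_{ji}^2)\le C\sum_{i,j}|Z_{ji}|^{1/8}.$$
The $L^4$ norm of the last term in (12) is therefore at most $C\sum_{i\le k<j}e^{-a(j-i)/8}\le C$.

By Cramer's rule and Lemma B.4,
$$\left|\frac{\det\Psi_k}{\det\Psi_{k-1}}\right|=\frac{|\langle g_k,N_k\rangle|}{|\langle e_k,N_k\rangle|}.$$
The numerator is the modulus of a standard Gaussian. The denominator is the modulus of one coordinate of a uniform unit vector in $\mathbb R^k$. So the logarithm of the ratio is $\frac12\log k$, up to an error bounded in $L^4$. In the same sense, $\log R_{kk}$ is $\frac12\log(n-k+1)$. Subtracting (12) for $k-1$ from (12) for $k$ proves (11). □

**The exact formula.** First assume a density as in Section A.1. Apply Lemma A.4 with $\Phi$ equal to $G$ times the number of pairs, and collect the terms belonging to a given pair $\{i,j\}$. Use (7), condition on the paths of $i$ and $j$, and apply Lemma A.4 to the other particles with $\Phi=G$. The number $m$ of ghost pairs then satisfies
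$$\mathbb E\,m=\sum_{i<j}\mathbb E\big[(-1)^{\nu_{ij}}\mathbf 1_{\{X_i,X_j\text{ meet}\}}\big].$$

A meeting requires $\varepsilon_i=\varepsilon_j$. In that case $\nu_{ij}$ counts the labels strictly between $i$ and $j$ that have this sign. Averaging over their signs gives zero unless $j=i+1$. By (9),
$$\mathbb EN_{\mathbb R}=n-2\,\mathbb E\,m=n-2\sum_{j<n}\mathbb P(d_j<d_{j+1}). \tag{13}$$

By (5), given the unordered pair $\{d_j,d_{j+1}\}=\{u,v\}$ with $u>v$, the probability that $d_j=v$ is $v/(u+v)$. This turns (13) into the equality in (3). The equality extends to non-conformal $A$ by the limit in Section A.4. For conformal $A$, both sides equal 1.

**The upper bounds.** Put
$$\delta_j=x_j-x_{j+1},\qquad t_j=\frac{|d_j-d_{j+1}|}{d_j+d_{j+1}}=\tanh\frac{|\delta_j|}2 .$$
The same conditional probabilities give $r_j-r_{j+1}=\mathbb E[|\delta_j|\,t_j]\ge0$. Since $t_j\le\min(1,|\delta_j|/2)$, Cauchy–Schwarz gives
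$$(\mathbb Et_j)^2\le\frac{r_j-r_{j+1}}2,\qquad(r_j-r_{j+1})^2\le\mathbb E\delta_j^2\cdot\mathbb Et_j . \tag{14}$$
Hence $\sum_j\mathbb Et_j\le\sqrt{n(r_1-r_n)/2}$. As $r_1-r_n\le\log(\sigma_1/\sigma_n)$, this proves the inequality in (3).

Suppose that $\sigma_j=\Theta(j^{-a})$. Since the $r_j$ decrease and $d_1\cdots d_q\le\sigma_1\cdots\sigma_q$,
$$r_q\le\frac1q\sum_{j\le q}\log\sigma_j\le-a\log q+C,\qquad r_n\ge-a\log n-C .$$
By (14), the sum of $\mathbb Et_j$ over $q\le j<\min(2q,n)$ is at most $\sqrt{q\,(a\log(n/q)+C)}$. Summing over $q=1,2,4,\dots$ gives $O(\sqrt n)$.

**Exponential decay.** Lemma A.6 gives $\mathbb E\delta_j^2\le C$ and $r_1-r_n\ge a(n-1)-\log n-C$. By (14) and Cauchy–Schwarz,
$$\sum_j\mathbb Et_j\ge\frac{(r_1-r_n)^2}{Cn}.$$
Together with $1\le\mathbb EN_{\mathbb R}\le n$, this shows that $\mathbb EN_{\mathbb R}=\Theta(n)$.

Averaging pairs of entries cannot increase the sum of the $k$ largest entries. By (10), the difference between the two sides of (2) is therefore at most
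$$\mathbb E\Big[\max_{|K|=k}\sum_{j\in K}x_j-\sum_{j\le k}x_j\Big]\le\sum_{i\le k<j}\mathbb E(x_j-x_i)^+ .$$
For $l=j-i$, (11) gives $x_j-x_i\le-al+\log(1+l)+\zeta_j-\zeta_i$. The $L^4$ bound then yields $\mathbb E(x_j-x_i)^+\le Cl^{-3}$. At most $l$ pairs with $i\le k<j$ have $j-i=l$, so the sum is at most $C\sum_ll^{-2}$. □

## B Technical Lemmata

The results in this section are standard. We include short proofs to fix the normalizations.

For block sizes $\mathbf n=(n_1,n_2,\dots)$, the flags of type $\mathbf n$ form the manifold $O(n)/\prod_\alpha O(n_\alpha)$. Near the standard flag $\mathcal V_0$, write a flag as $e^\Omega\mathcal V_0$, where $\Omega$ is skew-symmetric with zero diagonal blocks. Normalize the invariant volume so that at $\mathcal V_0$ it is Lebesgue measure in the entries of $\Omega$ below the diagonal blocks. Let $c_{\mathbf n}$ be the total volume.

**Lemma B.1 (QR and real Schur Jacobians; see [6]).** Let $dQ$ be Haar probability measure on $O(n)$, and let $F$ be nonnegative and measurable. With $T$ ranging over upper triangular matrices,
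$$\int F(M)\,dM=c_{(1,\dots,1)}\iint F(QT)\prod_j|T_{jj}|^{n-j}\,dT\,dQ. \tag{B1}$$
With $T$ ranging over block upper triangular matrices, and $\mathcal V$ over the $M$-invariant flags of type $\mathbf n$,
$$\int\sum_{\mathcal V}F(M,\mathcal V)\,dM=c_{\mathbf n}\iint F(QTQ^\top,Q\mathcal V_0)\,J(T)\,dT\,dQ. \tag{B2}$$
Here
$$J(T)=\prod_{\alpha<\beta}\ \prod_{z\in\operatorname{spec}T_\alpha,\ z'\in\operatorname{spec}T_\beta}|z-z'|,$$
where the $T_\alpha$ are the diagonal blocks. Moreover $c_{(1,1)}=\pi$. If $\mathbf n$ has $m$ blocks of size 2 and all others of size 1, then $c_{(1,\dots,1)}=\pi^mc_{\mathbf n}$.

*Proof.* Apply the area formula to the projection onto $M$ from the manifold of pairs $(M,\mathcal V)$. For (B1), $M$ maps $\mathcal V_0$ into $\mathcal V$. For (B2), $M$ preserves $\mathcal V$. Up to orthogonal transformations, the differentials are $dT+\Omega T$ and $dT+\Omega T-T\Omega$.

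For $\beta>\alpha$, the $(\beta,\alpha)$ blocks of these differentials are $\Omega_{\beta\alpha}T_\alpha$ and $\Omega_{\beta\alpha}T_\alpha-T_\beta\Omega_{\beta\alpha}$, plus terms involving blocks of $\Omega$ farther below the diagonal. Both differentials are therefore block triangular, and their determinants are the stated Jacobians.

The lines in $\mathbb R^2$ have total volume $\pi$. The complete flags refining a given flag of type $\mathbf n$ form a product of $m$ copies of this space, which gives the last claim. □

**Lemma B.2 (Lyapunov exponents of isotropic products; see [5, 14]).** Under Assumption 3.1,
$$\gamma_1+\dots+\gamma_k=\int\big(r_1(M)+\dots+r_k(M)\big)\,d\mu(M).$$

*Proof.* Start from an independent uniform $k$-plane $V_0$ and set $V_t=M_tV_{t-1}$. Each $V_t$ is uniform and independent of $M_{t+1}$. The one-step logarithmic volume expansions are thus identically distributed and integrable, and their mean is the right side. Their averages are uniformly integrable. By the Oseledets theorem, these averages converge almost surely to the left side, because the planes with slower growth lie in a proper linear subspace of $\bigwedge^k\mathbb R^n$ and so form a null set. □

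**Lemma B.3 (Path switching; see [10]).** Consider independent Brownian motions and a stopping time at which two specified ones coincide whenever it is finite. Exchanging these two paths after that time preserves the joint law.

*Proof.* By the strong Markov property, the subsequent increments are independent Brownian motions, independent of the past. □

**Lemma B.4 (Columns of an inverse; see [4]).** Let an invertible matrix have rows $g_1,\dots,g_k$, and let $N_i$ be a unit vector orthogonal to all rows except $g_i$. The $i$-th column of the inverse is $N_i/\langle g_i,N_i\rangle$.

*Proof.* The inner product of this vector with $g_j$ is 1 if $j=i$ and 0 otherwise. □
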